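# The Value of Forecasts in Distributed Online Economic Dispatch: A Sixth-Root Law for Time-Varying Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for distributed online dispatch usually depend on the path length of the optimal solutions, which grows linearly as soon as the optimal dispatch has a daily cycle. We determine what can be guaranteed with no restriction on this path. We assume that each agent can forecast its own cost and constraint functions, up to additive constants, for the next $W$ steps. Demands are additive constants, so they need not be forecast. For arbitrary convex data, a fixed number of coupled constraints and any connected network of diameter $L$, we prove that the minimax value of the larger of dynamic regret and constraint violation over $T$ steps is
$$\Theta\Big(\sqrt{LT}\,\min\{1,L/W\}^{1/6}\Big).$$
Thus one step of foresight lowers the worst case from $T$ to $\sqrt{LT}$, and a horizon of $L$ steps gains only a further constant factor. Longer horizons gain at the sixth-root rate, down to $L^{2/3}T^{1/3}$. The upper bound holds on time-varying digraphs, needs neither Slater's condition nor bounded multipliers, and degrades additively with forecast error. It rests on a geometric result proved with the Alexandrov–Fenchel inequality: in fixed dimension, any $m$ convex sets of unit size are Minkowski summands of a nested chain of diameter $\mathcal O(m^{1/3})$.

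## 1 Introduction

Generators in a distributed power system must set their outputs before information from distant loads can reach them. Zhou, Wang and Li (2025) model this as online optimization with time-varying coupled constraints. Their leading example is, with quadratic $\phi_{i,t}$,
$$\min_{x_i\in[0,U_i]}\ \sum_{i=1}^N\big(\phi_{i,t}(x_i)-\pi_tx_i\big)\quad\text{s.t.}\quad D_t-\sum_{i=1}^Nx_i\le0,\qquad t=1,\dots,T. \tag{1.1}$$
Here $\phi_{i,t}$ is a convex generation cost, $\pi_t$ is the market price and $D_t$ is the demand.

They place dispatch downstream of a forecasting stage, and their experiments on Australian market data assume ideal one-step forecasts. Their theorem, however, does not use forecasts. It requires the path length $P_T$ of the optimal solutions to be sublinear, which fails for every nonconstant periodic optimal dispatch.

This raises three questions. Can forecasts replace the path-length assumption? Which quantities have to be forecast? How much is a longer forecast worth on a given network? We answer them with matching upper and lower bounds.

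### 1.1 Related works

Distributed primal-dual methods for time-varying coupled constraints were analyzed by Yi et al. (2020). For the tuning they highlight, Zhou et al. (2025) state regret $\mathcal O(T^{3/4}+T^{1/4}P_T)$ and violation $\mathcal O(T^{7/8}+\sqrt{TP_T})$. In the centralized setting, Supantha and Sinha (2025) obtain $\mathcal O(\sqrt{T(1+P_T)})$ for both, under a stricter notion of violation. These bounds are all at least linear when $P_T=\Theta(T)$. The distributed $\mathcal O(\sqrt T)$ bounds of Pan et al. (2026) concern a fixed comparator.

Constrained online algorithms that use predictions (Lekeufack and Jordan, 2024; Abdullah et al., 2026) compare with a fixed decision or retain a path-length term. Li, Qu and Li (2021) quantify the value of a prediction window for strongly convex problems with switching costs, again in terms of path length.

The closest result without a path length is the universal scheduling theorem of Neely (2010). There a central controller sees the current data, and under Slater's condition it attains $\mathcal O(\sqrt T)$ regret and violation against the per-step optimum. The same order appears in approachability (Blackwell, 1956) and in balancing games (Spencer, 1977). We show that longer foresight breaks this square-root rate, and by how much.

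Our technique has three further sources.

- Error diffusion keeps the accumulated difference between requested and implemented points bounded when the available sets are polytopes with finitely many facet normals. See Adler et al. (2005) and, for power grids, Bernstein, Bouman and Le Boudec (2016). We allow arbitrary convex sets, for which a bounded error is impossible.
- Our backward recursion is a minimax reachability computation in the sense of Bertsekas and Rhodes (1971). The new point is an estimate of how fast its sets shrink.
- The exponent $1/3$ is that of the maximum overhang problem (Paterson and Zwick, 2009; Paterson et al., 2009). The latter paper plays the spread of a measure on the line against its second moment. Lemma 4.1 is an analogue of that idea for convex sets in every dimension.

### 1.2 Our contributions

For $1\le L,W\le T$, put
$$\Psi(T,W,L)=\sqrt{LT}\,\min\{1,L/W\}^{1/6}.$$
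Let $n$ be the number of coupled constraints, and let $G$ be the sum of the ranges of the local data.

- We give a deterministic distributed algorithm whose regret and violation are at most $217(n+1)^2G\Psi$ plus the total forecast error. Costs, constraints and demands may change arbitrarily, and forecasts are never communicated (Theorem 4.1).
- This bound uses flooding of past data. A variant that transmits only values of local costs and constraints loses a factor $\mathcal O((n\log 2T)^{2/3})$.
- On every connected undirected graph of diameter $L$, every algorithm has regret or violation $\Omega(G\Psi)$ on some instance of (1.1) with exact cost forecasts. This allows randomization and unlimited messages (Theorem 4.2). The dependence on $T$, $W$, $L$ and $G$ is therefore optimal, with no logarithmic gap.

| Forecast horizon | Minimax order for fixed $n$ and $G$ |
|---|---|
| no forecast | $T$ |
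| $1\le W\le L$ | $L^{1/2}T^{1/2}$ |
| $L\le W\le T$ | $L^{2/3}T^{1/2}W^{-1/6}$ |
| $W=T$ | $L^{2/3}T^{1/3}$ |

### 1.3 Brief discussion

**Example 1.1.** In (1.1), generator $i$ needs its own future cost curves and price forecasts $\hat\pi_t$. It needs no information about future demand. The forecast error that enters our bound is $(\sum_iU_i)\sum_t|\pi_t-\hat\pi_t|$. Linear and piecewise linear offers are allowed.

**Example 1.2.** The vehicle charging model in Zhou et al. (2025) has strongly convex costs and constraints $\sum_i(A_{i,t}x_i-d_{i,t})\le0$. Vehicle $i$ forecasts its cost and $A_{i,t}$, but not $d_{i,t}$. For $n\ge2$, our lower bound holds for the violation alone, so strong convexity does not improve the rate. A single balance constraint with uniformly strongly convex costs is easier, as Remark 4.3 shows.

### 1.4 Organization and notation

Section 2 gives the background and the model, Section 3 the algorithm, and Section 4 the proofs. Section 5 concludes.

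Norms are Euclidean. Vector inequalities and $[\cdot]_+$ act componentwise. We write $d=n+1$ and denote the closed unit ball of $\mathbb R^d$ by $\mathbb B$. For a vector-valued function $F$, let $\operatorname{osc}F=\sup_{x,x'}\|F(x)-F(x')\|$.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

At the end of step $t$, the agents $1,\dots,N$ send messages along the edges of a digraph $\mathcal G(t)$. The network has *latency at most $L$* if any item first sent in step $t$, and then relayed by everyone who holds it, reaches all agents before step $t+L$.

For a fixed strongly connected graph, the latency is the diameter. Under the $B$-strong connectivity assumed by Zhou et al. (2025), it is at most $NB$. Indeed, $NB$ consecutive steps contain $N-1$ complete connectivity windows, and each window informs a new agent until all are informed. We use no weight matrices.

### 2.2 Convex bodies

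A *body* is a nonempty compact convex subset of $\mathbb R^d$, possibly of lower dimension. Its support function on the unit sphere is $h_K(u)=\max_{y\in K}u^\top y$. We write $C+K$ for the Minkowski sum and
$$C\ominus K=\{z:z+K\subseteq C\}.$$

The mixed volume $V(X_1,\dots,X_d)$ of bodies is symmetric and nonnegative. It is Minkowski-linear and monotone under inclusion in each argument. Writing $X[k]$ for $k$ copies of $X$, we have $V(C[d])=\operatorname{vol}C$.

We identify bodies with their support functions and extend $V$ multilinearly to differences of support functions. By monotonicity, $V(\delta,X_2,\dots,X_d)\ge0$ whenever $\delta\ge0$ is such a difference and the $X_j$ are bodies. See Schneider (2014, Sections 5.1–5.2).

We use four classical facts.

**(F1) Minkowski's inequality** (Schneider, 2014, Theorem 7.2.1). For bodies with interior,
$$V(C,C'[d-1])^d\ge\operatorname{vol}C\,(\operatorname{vol}C')^{d-1}.$$

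**(F2) The Alexandrov–Fenchel inequality** (ibid., Theorem 7.3.1). For bodies $X,Y,C'$, the form $\langle X,Y\rangle=V(X,Y,C'[d-2])$ satisfies
$$\langle X,Y\rangle^2\ge\langle X,X\rangle\langle Y,Y\rangle .$$
This remains true for $X=h_{X_1}-h_{X_2}$ and $Y=C'$. To see it, note that adding a multiple of $Y$ to $X$ does not change the difference of the two sides. For $Y=C'+\epsilon X_2$, the function $X+Y/\epsilon$ is a support function. Now let $\epsilon\to0$.

**(F3) Alexandrov's lemma on Wulff shapes** (ibid., Lemma 7.5.1, applied to $h_C-h_K$). If $E=C\ominus K$ contains $0$ in its interior, then
$$V(C,E[d-1])=V(E+K,E[d-1]).$$

**(F4) Maehara's theorem** (Maehara, 1984). If a body $H$ is an intersection of translates of $R\mathbb B$, then $H+\bar K=R\mathbb B$ for some body $\bar K$.

### 2.3 Problem formulation

The problem at step $t$ is
$$\min_{x_i\in\Omega_i}\ f_t(x)=\sum_{i=1}^Nf_{i,t}(x_i)\quad\text{s.t.}\quad g_t(x)=\sum_{i=1}^Ng_{i,t}(x_i)\le\mathbf 0_n. \tag{2.1}$$
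Write $F_{i,t}=(f_{i,t},g_{i,t}):\Omega_i\to\mathbb R^d$. In step $t$, agent $i$ first chooses $x_{i,t}\in\Omega_i$, then observes $F_{i,t}$, and then communicates.

**Assumption 2.1.** The network has latency at most $L\ge1$, and the agents know $L$.

**Assumption 2.2.** Each $\Omega_i$ is compact and convex. Each $F_{i,t}$ is continuous and componentwise convex, and (2.1) is feasible for every $t$. Agent $i$ knows a number $G_i>0$ with $\operatorname{osc}F_{i,t}\le G_i$. With $G=\sum_iG_i$, we have $\|g_t(x)\|\le G$ for all $x$ and $t$.

**Assumption 2.3.** Before choosing $x_{i,t}$, agent $i$ holds forecasts $\hat F_{i,s}:\Omega_i\to\mathbb R^d$ for all $s\le\min\{T,t+W-1\}$. They are continuous and componentwise convex, with $\operatorname{osc}\hat F_{i,s}\le G_i$.

**Definition 2.1.** Let $x_t^*$ solve (2.1). As in Zhou et al. (2025), the dynamic regret and the constraint violation are
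$$Reg_T^D=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad Vio_T=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$

**Definition 2.2.** The forecast error is
$$Err_T=\sum_{t=1}^T\sum_{i=1}^N\operatorname{osc}(F_{i,t}-\hat F_{i,t}).$$
The forecasts are *exact* if $Err_T=0$.

**Remark 2.1.** The error ignores additive constants. Exact forecasts may therefore say nothing about demands or other right-hand sides. Even a central agent holding all of them could not in general predict $x_t^*$.

## 3 Algorithm design

The network solves each problem (2.1) after the fact. Each agent keeps an account of the difference between what it did and what it should have done, measured in cost and in the $n$ constraints. It uses its own forecasts to keep this account small.

An *$(\ell,\varepsilon)$-settlement* is a procedure that gives each agent $i$, before step $t+\ell$, a point $\tilde x_{i,t}\in\Omega_i$ such that
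$$f_t(\tilde x_t)\le f_t(x_t^*)+\varepsilon,\qquad\|[g_t(\tilde x_t)]_+\|\le\varepsilon. \tag{3.1}$$
Flooding the observed data and solving (2.1) with a common tie-breaking rule is an $(L,0)$-settlement. Lemma 4.4 gives one with short messages. Outputs that would arrive after step $T$ are used only in the analysis.

Keeping an account small is the following game. There are bodies $K_1,K_2,\dots$ of diameter at most $1$. At move $j$, the player knows $K_j,\dots,K_{j+m-1}$, chooses $y_j\in K_j$, and then receives an arbitrary $u_j\in K_j$. The account is $S_j=\sum_{l\le j}(y_l-u_l)$. Set
$$\rho=32d^2m^{1/3},\qquad r=\lceil\sqrt2\rho\rceil\le46d^2m^{1/3}. \tag{3.2}$$

**Algorithm 1: Account tracking with lookahead $m$.**

Divide the moves into consecutive windows of $m$ moves, the last possibly shorter. Start a new phase at the beginning of each window.

1. At the start of a phase, let $S$ be the current account and set $z=0$. For each remaining move $j$ of the window, choose $b_j\in\arg\min_{y\in K_j}S^\top y$ and put
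$$K_j'=\{y\in K_j:S^\top(y-b_j)\le5r\}.$$
2. Let $\mathcal E=\{y:\|y\|^2+(S^\top y)^2/(5r)^2\le2\}$. If $j_1$ is the last move of the window, set $C_{j_1+1}=\rho\mathcal E$ and compute backwards
$$E_j=C_{j+1}\ominus K'_j,\qquad C_j=E_j+K'_j .$$
3. At move $j$, choose $y_j\in K'_j$ with $z-y_j\in E_j$.
4. If $u_j\in K'_j$, set $z\leftarrow z-y_j+u_j$. Otherwise record a *miss* and set $z\leftarrow z-y_j+b_j$.
5. After $2r$ misses in the current phase, start a new phase.

For bodies of diameter at most $G_i$, the rule is applied after scaling by $1/G_i$.

**Algorithm 2: Distributed dispatch with local forecasts.**

Fix an $(\ell,\varepsilon)$-settlement and put $m=\lceil W/\ell\rceil$. Agent $i$ runs $\ell$ copies of Algorithm 1, one for each residue class of $t$ modulo $\ell$. At step $t$ it uses the corresponding copy as follows.

1. If $t>\ell$, give the copy its previous outcome $u_{i,t-\ell}=\hat F_{i,t-\ell}(\tilde x_{i,t-\ell})$.
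2. Obtain the copy's move $y_{i,t}$ in the body $K_{i,t}=\operatorname{conv}\hat F_{i,t}(\Omega_i)$.
3. Write $y_{i,t}$ as a convex combination $\sum_q\alpha_q\hat F_{i,t}(x^q)$ with $x^q\in\Omega_i$. Dispatch $x_{i,t}=\sum_q\alpha_qx^q$.
4. Observe $F_{i,t}$, start the settlement of step $t$, and continue those in progress.

Each copy has the required lookahead, because $(m-1)\ell\le W-1$. Interleaving copies to absorb a delay is due to Weinberger and Ordentlich (2002).

## 4 Theoretical analysis

The main task is to show that the backward recursion does not run out of room. A single operation $C\mapsto(C\ominus K)+K$ can cut a corner to constant depth, so a step-by-step distance estimate would require $\rho$ of order $m$. We instead charge the loss of volume to the loss of surface area.

In the next two lemmas, all volumes and mixed volumes are divided by the volume of $\rho\mathbb B$. Put $A(C)=V(\mathbb B,C[d-1])$, which is proportional to the surface area. Then $\operatorname{vol}(\rho\mathbb B)=1$ and $A(\rho\mathbb B)=1/\rho$.

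**Lemma 4.1.** *Let $d\ge2$, $\rho\ge6d^2$ and $R\ge2$. Let $K\subseteq\mathbb B$ and $C\subseteq\rho\mathbb B$ be bodies with $\operatorname{vol}C\ge3/4$. Then $0\in C$, the set $C'=(C\ominus K)+K$ is a body contained in $C$, and*
$$\ln\frac{\operatorname{vol}C}{\operatorname{vol}C'}\le4d^2R\,\big(A(C)-A(C')\big)+\frac{8d^3}{R\rho^2}. \tag{4.1}$$

*Proof.* **Step 1: rough bounds.** Let $\omega_k$ be the Lebesgue volume of the unit ball in $\mathbb R^k$. An inscribed double cone shows that $\omega_d\ge2\omega_{d-1}/d$. If a point of norm $s\rho$ lies outside $C$, a separating hyperplane gives
$$\operatorname{vol}C\le\frac12+s\frac{\omega_{d-1}}{\omega_d}\le\frac12+\frac{sd}2 .$$
Since $C$ is closed and $\operatorname{vol}C\ge3/4$, it follows that $\frac{\rho}{2d}\mathbb B\subseteq C$.

Hence $K\subseteq\frac{2d}\rho C$, and $E=C\ominus K$ contains $(1-2d/\rho)C$. In particular, $0$ is interior to $E$. The inclusion $C'=E+K\subseteq C$ holds by definition, and
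$$v:=\operatorname{vol}C'\ge\operatorname{vol}E\ge\frac34\Big(1-\frac{2d^2}\rho\Big)\ge\frac12 .$$

Define
$$\langle X,Y\rangle=V(X,Y,C'[d-2]),\qquad\delta=h_C-h_{C'}\ge0,\qquad a=\langle\delta,C'\rangle .$$
Then $v+a=V(C,C'[d-1])\le1$, so $0\le a\le v$. By (F1), $\operatorname{vol}C/v\le(1+a/v)^d$. Therefore
$$\ln\frac{\operatorname{vol}C}{\operatorname{vol}C'}\le2da. \tag{4.2}$$

**Step 2: replacing $C'$ by $K$.** By (F3), $V(\delta,E[d-1])=0$. Replace the copies of $C'=E+K$ by $E$ one at a time. This gives
$$a=\sum_{l=0}^{d-2}V\big(\delta,K,E[l],C'[d-2-l]\big)\le d\,\langle\delta,K\rangle. \tag{4.3}$$
The inequality holds because $\delta\ge0$, so changing an argument $E$ back to $E+K$ can only increase a term.

**Step 3: rounding $K$.** Let $H=R\mathbb B\ominus K$. For a unit vector $u$, put $z=(\sqrt{R^2-1}-h_K(u))u$. For each $y\in K$, the component of $z+y$ along $u$ lies in $[\sqrt{R^2-1}-2,\sqrt{R^2-1}]$, and the orthogonal component has norm at most $1$. Thus $\|z+y\|\le R$, and $z\in H$. Together with $H+K\subseteq R\mathbb B$, this shows
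$$\sqrt{R^2-1}\le h_H+h_K\le R .$$

By (F4), $H+\bar K=R\mathbb B$ for some body $\bar K$. Hence $\beta=h_{\bar K}-h_K$ satisfies $0\le\beta\le1/R$. Since $\langle\delta,H\rangle\ge0$ and $C'\subseteq C$,
$$\langle\delta,\bar K\rangle\le R\langle\delta,\mathbb B\rangle=R\big(V(\mathbb B,C,C'[d-2])-A(C')\big)\le R\big(A(C)-A(C')\big). \tag{4.4}$$

**Step 4: the rounding error.** By (F2), the symmetric bilinear form
$$Q(X,Y)=\frac{\langle X,C'\rangle\langle Y,C'\rangle}{v}-\langle X,Y\rangle$$
is positive semidefinite on differences of support functions. We have
$$Q(\delta,\delta)=\frac{a^2}v-\langle\delta,C\rangle+a\le2a .$$

Monotonicity and $0\le\beta\le1/R$ give
$$0\le\langle\beta,C'\rangle\le\frac1{R\rho},\qquad\langle\beta,K\rangle\le\frac{\langle\mathbb B,\mathbb B\rangle}{R}\le\frac1{R\rho^2},\qquad\langle\beta,\bar K\rangle\ge0 .$$
Consequently,
$$Q(\beta,\beta)=\frac{\langle\beta,C'\rangle^2}{v}-\langle\beta,\bar K\rangle+\langle\beta,K\rangle\le\frac2{R^2\rho^2}+\frac1{R\rho^2}\le\frac2{R\rho^2}.$$
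The Cauchy–Schwarz inequality for $Q$ now yields
$$-\langle\delta,\beta\rangle\le Q(\delta,\beta)\le2\sqrt{\frac a{R\rho^2}}. \tag{4.5}$$

Since $h_K=h_{\bar K}-\beta$, inequalities (4.3)–(4.5) imply
$$a\le dR\big(A(C)-A(C')\big)+2d\sqrt{\frac a{R\rho^2}}\le dR\big(A(C)-A(C')\big)+\frac a2+\frac{2d^2}{R\rho^2}.$$
Solving for $a$ and using (4.2) proves (4.1). ∎

**Lemma 4.2 (Nested summands).** *Let $d\ge2$, $k\le m$ and $\rho=32d^2m^{1/3}$. For bodies $K_1,\dots,K_k\subseteq\mathbb B$, define*
$$C_{k+1}=\rho\mathbb B,\qquad C_j=(C_{j+1}\ominus K_j)+K_j .$$
*Then $0\in C_1\subseteq C_2\subseteq\dots\subseteq C_{k+1}=\rho\mathbb B$.*

*Proof.* Take $R=2m^{1/3}$. Suppose that $C_{j+1},\dots,C_{k+1}$ have volume at least $3/4$. Apply (4.1) to the operations with indices $j,\dots,k$. Both differences telescope, so
$$-\ln\operatorname{vol}C_j\le\frac{4d^2R}\rho+\frac{8d^3m}{R\rho^2}=\frac14+\frac1{256d}<\ln\frac43 .$$
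By downward induction, every $C_j$ has volume at least $3/4$. Lemma 4.1 then gives the inclusions and $0\in C_1$. ∎

Restarting this chain in every window and adding the errors would give $\mathcal O(m^{1/3})$ per window. The ellipsoid and the truncation in Algorithm 1 make the errors add in squares instead.

**Lemma 4.3.** *Algorithm 1 is well defined. For all choices $u_j\in K_j$ and all $j$,*
$$\|S_j\|\le153\,d^2m^{1/3}\sqrt{\lceil j/m\rceil}.$$

*Proof.* Consider a phase that starts with account $S$. Each $K'_j-b_j$ lies in the ellipsoid $\mathcal E$. The operation $C\mapsto(C\ominus K)+K$ commutes with invertible linear maps and does not change when $K$ is translated. By Lemma 4.2, the sets $C_j$ of the phase are nested, contain $0$ and lie in $\rho\mathcal E$.

If $z\in C_j=E_j+K'_j$ before move $j$, then the required $y_j$ exists. After the move, $z$ lies in $E_j+K'_j\subseteq C_{j+1}$. Hence the rule is well defined, and throughout the phase
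$$\|z\|\le r,\qquad|S^\top z|\le5r^2 .$$

Suppose that $k$ misses have occurred so far, and let $e$ be the sum of $u_j-b_j$ over them. Then $\|e\|\le k$ and $S^\top e\ge5rk$. The current account is $S'=S-z-e$, so
$$\|S'\|^2-\|S\|^2\le10r^2-10rk+(r+k)^2 .$$
The right side is convex in $k$. It equals $11r^2$ at $k=0$ and $-r^2$ at $k=2r$.

A phase that ends with $2r$ misses therefore does not increase the squared norm. Any other phase, or part of a phase, increases it by at most $11r^2$. Within a window, all phases except possibly the last end with $2r$ misses. Thus $\|S_j\|^2\le11r^2\lceil j/m\rceil$, and (3.2) completes the proof. ∎

The next lemma combines a standard cutting-plane method with the primal recovery of Dantzig and Wolfe (1960).

**Lemma 4.4.** *Suppose Assumptions 2.1–2.2 hold, and let $J=\lceil3n\ln(2T^2)\rceil$. There is a $(JL,2G/T)$-settlement whose only communication for step $t$ is the computation of $J$ network-wide sums of vectors in $\mathbb R^{n+1}$.*

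*Proof.* Let $\Lambda=\{\lambda\in\mathbb R^n_+:\|\lambda\|\le T\}$. The center-of-gravity method, run for $J$ supergradient queries $\lambda^1,\dots,\lambda^J$ on a concave function $\theta$ over $\Lambda$, guarantees
$$\max_\Lambda\theta-\max_j\theta(\lambda^j)\le(1-1/e)^{J/n}\operatorname{osc}\theta$$
(Bubeck, 2015, Theorem 2.1).

All agents run this method with the following oracle. At $\lambda^j$, agent $i$ finds a minimizer $x_i^j$ of $f_{i,t}+(\lambda^j)^\top g_{i,t}$ on $\Omega_i$. The network computes $\sum_iF_{i,t}(x_i^j)$ in $L$ steps and uses $g_t(x^j)$ as the supergradient. If $g_t(x^j)=0$, then $x^j$ solves (2.1) and is returned.

Otherwise, define after the last query
$$\theta(\lambda)=\min_{j\le J}\big\{f_t(x^j)+\lambda^\top g_t(x^j)\big\}.$$
At $\lambda^j$, the minimum is attained by the index $j$. The queries therefore form a valid run of the method on $\theta$, and weak duality gives $\theta(\lambda^j)\le f_t(x_t^*)$. Since $\operatorname{osc}\theta\le2GT$ on $\Lambda$, we obtain $\max_\Lambda\theta\le f_t(x_t^*)+G/T$.

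By the minimax theorem, there are convex weights $\alpha_j$ with
$$\sum_j\alpha_jf_t(x^j)+T\Big\|\Big[\sum_j\alpha_jg_t(x^j)\Big]_+\Big\|\le f_t(x_t^*)+\frac GT .$$
All agents compute the same weights from the sums and set $\tilde x_{i,t}=\sum_j\alpha_jx_i^j$. Convexity and $f_t(x_t^*)-f_t(x^j)\le G$ give (3.1) with $\varepsilon=2G/T$. ∎

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold and $1\le L,W\le T$. Algorithm 2 with the flooding settlement satisfies*
$$\max\{Reg_T^D,Vio_T\}\le217(n+1)^2G\,\Psi(T,W,L)+Err_T .$$
*With the settlement of Lemma 4.4, it satisfies*
$$\max\{Reg_T^D,Vio_T\}\le217(n+1)^2J^{2/3}G\,\Psi(T,W,L)+2G+Err_T .$$

*Proof.* Consider any $(\ell,\varepsilon)$-settlement, and let $Z=\sum_{t,i}(y_{i,t}-u_{i,t})$.

First suppose $\ell\le T$. Each copy of Algorithm 1 uses at most $\lceil T/(\ell m)\rceil$ windows. Since $\ell m<W+\ell\le2T$, this number is at most $2T/(\ell m)$. Summing Lemma 4.3 over copies and agents gives
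$$\|Z\|\le153\,d^2G\,\ell\,m^{1/3}\sqrt{\frac{2T}{\ell m}}\le217\,d^2G\sqrt{\ell T}\,\min\{1,\ell/W\}^{1/6}. \tag{4.6}$$
If $\ell>T$, the final bound in (4.6) follows from $\|Z\|\le GT$.

Convexity gives $\hat F_{i,t}(x_{i,t})\le y_{i,t}$. By Definition 2.2, there is then a vector $Z'$ with $\|Z'\|\le Err_T$ such that, componentwise,
$$\sum_{t,i}\big(F_{i,t}(x_{i,t})-F_{i,t}(\tilde x_{i,t})\big)\le Z+Z'.$$
Use the first coordinate for the regret and the other $n$ coordinates for the violation. With (3.1), we obtain
$$\max\{Reg_T^D,Vio_T\}\le\|Z\|+Err_T+T\varepsilon .$$
The two claims follow from (4.6) with $(\ell,\varepsilon)=(L,0)$ and $(JL,2G/T)$. ∎

**Remark 4.1.** On a fixed undirected graph, each sum in Lemma 4.4 can be computed on a breadth-first tree in $2L$ steps, with one vector per directed tree edge. The traffic is then $\mathcal O(n^2\log 2T)$ numbers per link and step, independently of $N$ and of the dimensions of the $\Omega_i$.

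We now show that no algorithm does better. The proof hides a random shadow price in the demands. The costs are announced in advance, so they cannot follow this price and must sweep past it. Moving the price by $k$ grid points then takes about $k^3$ cost changes, as in the parabolic stacks of Paterson and Zwick (2009).

**Theorem 4.2.** *Fix a connected undirected graph of diameter $L$, numbers $G_i>0$, and $1\le L,W\le T$. For every algorithm, possibly randomized and with unrestricted messages, there is an instance of (1.1) with linear costs and exact forecasts that satisfies Assumptions 2.1–2.3 and on which*
$$\mathbb E\max\{Reg_T^D,Vio_T\}\ge\frac{G}{8000}\,\Psi(T,W,L).$$
*If $W\le\lceil L/4\rceil$, this remains true when the load agent also knows its demand for the next $W$ steps.*

*Proof.* **Step 1: the agents.** Take two nodes at distance $L$. Every node is at distance at least $\lceil L/2\rceil$ from one of them. Hence one of the two, call it $o$, is at least this far from all nodes of a set $I$ with $\sum_{i\in I}G_i\ge G/2$.

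For $i\in I$, put $U_i=G_i/2$ and
$$\Omega_i=[0,U_i],\qquad F_{i,t}(x)=\hat F_{i,t}(x)=(c_tx,-x).$$
Let $U=\sum_{i\in I}U_i\in[G/4,G/2]$. All other agents have $\Omega_i=\{0\}$ and zero forecasts. Their data are zero, except that $F_{o,t}=(0,D_t)$.

We will have $c_t\in[0,1]$ and $D_t\in\{0,U\}$, so the assumptions hold and the forecasts are exact. The optimal cost at step $t$ is $c_tD_t$. Write $X_t=\sum_ix_{i,t}\in[0,U]$.

**Step 2: the time scales.** Divide time into blocks of $\tau=\lceil L/4\rceil$ steps. There are $\nu=\lfloor T/\tau\rfloor\ge T/(2\tau)$ complete blocks. Put
$$w=\lceil W/\tau\rceil\le2\nu,\qquad M=\max\{1,\lfloor\nu/(2w)\rfloor\}\ge\frac{\nu}{4w}.$$
Let $k\ge1$ be the largest integer with $k^2(2k-1)\le\min\{w,\nu\}$. Then $12k^3\ge(k+1)^2(2k+1)>w/2$, so $k\ge w^{1/3}/3$.

For $e=0,\dots,M-1$, *epoch* $e$ consists of the $k^2(2k-1)$ blocks beginning with block $2we+1$. The epochs fit within the horizon. Consecutive epochs are separated by at least $W$ steps.

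**Step 3: the random data.** Let $\gamma=1/(8k\sqrt M)$. A hidden price $p$ starts at $1/2$. An epoch is *live* if the price $p^0$ at its start lies in $[1/4,3/4]$. Outside live epochs, $p$ stays fixed and $(c_t,D_t)=(0,U)$.

In a live epoch, the cost is constant on each block. It sweeps $k^2$ times through the $2k-1$ values
$$p^0-(k-1)\gamma,\ \dots,\ p^0+(k-1)\gamma .$$
Consider a block with cost $c$. If $p=c$ at its start, a fresh fair coin moves $p$ to $c+\gamma$ or $c-\gamma$. Otherwise $p$ stays fixed. The demand throughout the block is $U$ if the updated price exceeds $c$, and $0$ otherwise. These data do not depend on the algorithm.

The price is a martingale. Within an epoch it stops if it reaches $p^0\pm k\gamma$. Since $k\gamma\le1/8$, it always lies in $[0,1]$. At the start of any epoch,
$$\mathbb E(p-1/2)^2\le Mk^2\gamma^2=1/64 .$$
By Chebyshev's inequality, each epoch is live with probability at least $3/4$.

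Condition on the history before a live epoch. Let $\xi$ be the number of tosses in it, and let $q$ be the probability that the price stops. If it does not stop, every sweep contains a toss, so $\mathbb E\xi\ge(1-q)k^2$. Orthogonality of martingale increments gives
$$\gamma^2\,\mathbb E\xi=\mathbb E(p^{\rm end}-p^0)^2\ge qk^2\gamma^2 .$$
Hence $\mathbb E\xi\ge k^2/2$. The expected total number of tosses is therefore at least $3Mk^2/8$.

**Step 4: the loss per toss.** Let $p^{\rm fin}$ be the final price. Since $p^{\rm fin}\in[0,1]$,
$$Reg_T^D+Vio_T\ge\sum_{t=1}^T(p^{\rm fin}-c_t)(D_t-X_t). \tag{4.7}$$
Terms outside live epochs are nonnegative.

Let $\mathcal F_b$ be generated by the algorithm's random seeds and the coins of blocks $1,\dots,b$. Take a step $t$ in block $b$ of a live epoch. All cost forecasts issued so far are $\mathcal F_{b-1}$-measurable, because the next epoch is beyond the forecast horizon. Information about $D_s$ can have reached $I$ only if $s\le t-\lceil L/2\rceil\le t-\tau$, and such steps belong to earlier blocks. Thus $X_t$ is $\mathcal F_{b-1}$-measurable.

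The same conclusion holds if $o$ knows its next $W\le\tau$ demands. In that case $s\le t-\lceil L/2\rceil+W-1\le t-\tau$, since $2\tau-1\le\lceil L/2\rceil$.

Conditioning on $\mathcal F_b$ replaces $p^{\rm fin}$ in the $t$-th term of (4.7) by the updated price $p_b$ of block $b$. By the choice of demand, $(p_b-c_t)(D_t-X_t)\ge0$. If the block contains a toss, the expectation of this product given $\mathcal F_{b-1}$ is
$$\tfrac12\gamma(U-X_t)+\tfrac12\gamma X_t=\tfrac12\gamma U .$$

Each block has $\tau$ steps, so
$$\mathbb E[Reg_T^D+Vio_T]\ge\frac{3Mk^2}8\cdot\frac{\tau\gamma U}2=\frac3{128}\tau Uk\sqrt M\ge\frac{G\sqrt{\tau T}}{512\sqrt8\;w^{1/6}} .$$
Now use $\tau\ge L/4$ and $w\le5\max\{1,W/L\}$. The right side is at least $G\Psi(T,W,L)/4000$. The maximum of two numbers is at least half their sum, and some fixed realization of the data attains at least the average. ∎

Padding with zero constraints extends Theorem 4.2 to every $n\ge1$. Together with Theorem 4.1, this proves the main result.

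**Theorem 4.3.** *On every connected undirected graph of diameter $L$, and for all $1\le L,W\le T$,*
$$\frac G{8000}\,\Psi(T,W,L)\ \le\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\max\{Reg_T^D,Vio_T\}\ \le\ 217(n+1)^2G\,\Psi(T,W,L).$$
*The supremum is over instances that satisfy Assumptions 2.2–2.3 with exact forecasts.*

**Remark 4.2.** The agents of Theorem 4.2 also show which features of the model matter.

(i) *Some foresight is necessary.* Without forecasts, draw $(c_t,D_t)$ independently and uniformly from $\{(0,U),(1,0)\}$. Then $\mathbb E[Reg_T^D+\frac12Vio_T]\ge UT/4$. This example is in the spirit of Mannor, Tsitsiklis and Yu (2009).

(ii) *Cancellation in the violation is necessary.* Take $c_t=1/2$ and independent uniform demands in $\{0,U\}$. Then $\mathbb E\big[Reg_T^D+\sum_t[g_t(x_t)]_+\big]=UT/4$ for every $W$.

(iii) *Demand forecasts of fixed accuracy do not change the exponents.* For $0<\eta\le G$, scale the hard instance by $\eta/G$. The constant forecast $0$ is then within $\eta$ of every demand, and the lower bound holds with $\eta$ in place of $G$.

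(iv) *Strong convexity does not help when $n\ge2$.* Use the two constraints $c_t(X_t-D_t)\le0$ and $D_t-X_t\le0$, with any fixed convex costs of oscillation at most $G_i/2$. The new violation is at least the maximum of the old regret and the old violation.

**Remark 4.3.** For completeness, we record why (1.1) is easier when every $f_{i,t}$ is $\mu_i$-strongly convex with slopes at most some $\bar c\ge0$. The argument is standard dual ascent. Assume exact one-step forecasts, and put $\kappa=\sum_i1/\mu_i$ and $U=\sum_iU_i$. Set $p_t=0$ for $t\le L$ and
$$x_{i,t}=\arg\min_{x\in[0,U_i]}\{f_{i,t}(x)-p_tx\},\qquad p_{t+L}=[p_t+g_t(x_t)/\kappa]_+ .$$
Let $e_t=\sum_i(x^*_{i,t}-x_{i,t})$, so that $e_t\ge g_t(x_t)$. Strong convexity and the Cauchy–Schwarz inequality give
$$f_t(x_t)-f_t(x_t^*)\le-p_te_t-\frac{e_t^2}{2\kappa}\le\frac\kappa2\big(p_t^2-p_{t+L}^2\big).$$
Hence $Reg_T^D\le0$. When $p_t>\bar c$, all generators run at capacity, so $p_t\le\bar c+U/\kappa$ for all $t$. Telescoping $g_t(x_t)\le\kappa(p_{t+L}-p_t)$ gives $Vio_T\le L(\kappa\bar c+U)$. This bound is also free of the path length, but it diverges as the curvature vanishes.

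## 5 Conclusions

Local forecasts can replace the path-length assumption in distributed online dispatch, and demand does not have to be among the quantities forecast. With exact forecasts, general convex data and a fixed number of coupled constraints, the minimax regret and violation have order $\sqrt{LT}\min\{1,L/W\}^{1/6}$. Beyond the first step, a forecast improves this order only when its horizon exceeds the time needed to cross the network.

These results concern orders of growth. The constants are not optimized, the algorithm manipulates convex bodies in dimension $n+1$, and we make no claim about running time or empirical performance. The optimal dependence on $n$ remains open, as does the need for the logarithmic factor with short messages.

## References

Abdullah, M., Iosifidis, G., Elayoubi, S. E., and Chahed, T. (2026). Constrained online convex optimization with memory and predictions. arXiv:2603.21375.

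Adler, R., Kitchens, B., Martens, M., Pugh, C., Shub, M., and Tresser, C. (2005). Convex dynamics and applications. *Ergodic Theory and Dynamical Systems*, 25.

Bernstein, A., Bouman, N. J., and Le Boudec, J.-Y. (2016). Real-time minimization of average error in the presence of uncertainty and convexification of feasible sets. arXiv:1612.07287.

Bertsekas, D. P. and Rhodes, I. B. (1971). On the minimax reachability of target sets and target tubes. *Automatica*, 7.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6.

Bubeck, S. (2015). Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8.

Dantzig, G. B. and Wolfe, P. (1960). Decomposition principle for linear programs. *Operations Research*, 8.

Lekeufack, J. and Jordan, M. I. (2024). An optimistic algorithm for online convex optimization with adversarial constraints. arXiv preprint.

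Li, Y., Qu, G., and Li, N. (2021). Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. *IEEE Transactions on Automatic Control*, 66.

Maehara, H. (1984). Convex bodies forming pairs of constant width. *Journal of Geometry*, 22.

Mannor, S., Tsitsiklis, J. N., and Yu, J. Y. (2009). Online learning with sample path constraints. *Journal of Machine Learning Research*, 10.

Neely, M. J. (2010). Universal scheduling for networks with arbitrary traffic, channels, and mobility. *IEEE Conference on Decision and Control*.

Pan, Z., Lei, H., Zuo, F., Bian, Z., and Li, T. (2026). Distributed online convex optimization with nonseparable costs and constraints. arXiv:2602.10452.

Paterson, M., Peres, Y., Thorup, M., Winkler, P., and Zwick, U. (2009). Maximum overhang. *American Mathematical Monthly*, 116.

Paterson, M. and Zwick, U. (2009). Overhang. *American Mathematical Monthly*, 116.

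Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press.

Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B*, 23.

Supantha, S. and Sinha, A. (2025). Universal dynamic regret and constraint violation bounds for constrained online convex optimization. arXiv:2510.01867.

Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48.

Yi, X., Li, X., Xie, L., and Johansson, K. H. (2020). Distributed online convex optimization with time-varying coupled inequality constraints. *IEEE Transactions on Signal Processing*, 68.

Zhou, Y., Wang, X., and Li, T. (2025). Distributed online economic dispatch with time-varying coupled inequality constraints. arXiv:2512.16241.
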